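# Variable selection through trees: the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection by trees is usually justified by bounding the prediction error of a fitted tree. We study the selection problem itself. The regression function is a tree with $L$ leaves on $k$ of $p$ real variables, whose distribution is arbitrary and unknown. There are $N$ observations, of which $n$ have a response. For fixed $k$, and up to powers of $\log N$ and $\log L$, the minimax loss of a selected set is the smaller of $1$ and

$$\frac{\log p}{n}+\frac LN+\min\Big\{\frac Ln,\Big(\frac{L\log p}{n^2}\Big)^{1/3}\Big\}.$$

Selection therefore needs about $L$ observations of the explanatory variables but only about $\sqrt L$ responses, whereas prediction needs $L$ responses. The gain comes from a penalized criterion that fits no tree and yet satisfies an oracle inequality with respect to all trees. It persists for $k=o(\log L)$. It disappears for $k\gg\log L$, and also in classification with a small margin.

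## 1. Introduction

Must one learn a tree in order to know which variables it uses?

Sauvé and Tuleau-Malot (2011) look for a small set of variables from which the response can be predicted. They run CART (Breiman et al., 1984) on every subset $M$ of the $p$ variables. They then choose $M$ and a pruned tree $T$ with a penalty of the form

$$\alpha\frac{|T|}{n}+\beta\frac{|M|}{n}\Big(1+\log\frac p{|M|}\Big),\tag{1.1}$$

divided by the margin $h$ in classification. Their guarantees concern the prediction error of the selected tree, so they are informative only when $n$ exceeds the number $|T|$ of leaves. However, a set of $k$ variables is described by about $k\log p$ bits. It is not clear that selecting it should cost anything per leaf. We determine what it does cost.

### 1.1. General framework and state of the art

Oracle inequalities for prediction are known for pruned CART (Gey and Nédélec, 2005; Klusowski and Tian, 2024) and for optimal trees (Xu, Ghosh and Tan, 2026). All of them pay for the leaves as in (1.1). Screening by stumps avoids this cost, but it requires each relevant variable to have a marginal effect (Kazemitabar et al., 2017).

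In other models, selection is known to be cheaper than estimation. Comminges and Dalalyan (2012) use quadratic statistics to select the variables of a smooth function when the design is known. Kong and Valiant (2018) estimate the explained variance of an isotropic linear model from the square root of the usual sample size.

The closest result is due to Beretta, Harms and Koch (2025). For a noiseless function of $k$ binary variables, they show that selection at fixed accuracy takes of order $(2^k\log\binom pk)^{1/2}+\log\binom pk$ observations, even when the design is unknown. Their method looks for observations with identical values on $M$. With real variables and unknown thresholds, there may be no such observations.

For real variables, the available results concern testing.

- Unions of $L$ intervals can be tested from about $\sqrt L$ observations under a uniform design (Balcan et al., 2012).
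- Without assumptions on the design, order $L/\log L$ is necessary (Blais, Ferreira Pinto and Harms, 2021; Ferreira Pinto and Harms, 2023).
- Detecting that two distributions differ on $L$ boxes takes about $L^{4/5}$ observations on the line, and $L^{6/7}$ in higher fixed dimension (Diakonikolas, Kane and Nikishkin, 2015; Diakonikolas, Kane and Liu, 2023).

Selection is a different problem. A wrong set of variables may carry much of the signal, and a set may predict perfectly without admitting a small tree.

### 1.2. Main goals

We measure a selected set by the predictive power lost when the other variables are discarded. We also distinguish the number $N$ of observations from the number $n\le N$ of responses. Our main result, Theorem 1, is the minimax rate displayed in the abstract. Together with the accompanying propositions, it gives the following picture.

1. When $N=n$, the leaves must be paid for. Order $L/\log L$ observations are necessary even without noise, so the square-root law for binary variables fails for real ones. For $k=1$, this order is exact.
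2. With about $L$ unlabeled observations, about $\sqrt L$ responses are necessary and sufficient. No assumption on the design is needed.
3. This gain holds for $k=o(\log L)$. It is lost when $k/\log L\to\infty$, and in classification when the margin is small.

The results are statistical, and the search over subsets remains exhaustive. For $k\ge2$, we do not determine the logarithmic factors.

Section 2 sets the notation. Section 3 treats classification and Section 4 regression. The lemmas are gathered in Section 5 and the remaining proofs in Section 6.

## 2. Preliminaries

### 2.1. Trees and median trees

A *tree on* $M\subset\{1,\dots,p\}$ is a binary tree whose splits have the form $x^j\le t$ with $j\in M$. We write $|T|$ for its number of leaves and $S_{M,T}$ for the space of functions that are constant on each leaf.

Our procedure uses auxiliary trees that ignore the responses. Take $m=2^J$ points and $M=\{j_1<\dots<j_k\}$. Let $a_1,\dots,a_k$ be nonnegative integers with sum at most $J$. The corresponding *median tree* starts from the whole set of points. It halves every cell $a_1$ times according to $x^{j_1}$, then $a_2$ times according to $x^{j_2}$, and so on. Ties are broken by the index of the points.

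There are $D=\binom{J+k}{k}$ median trees, and their leaves are the cells of a range tree (Bentley, 1979). Their *proximity matrix* $G$ is the $m\times m$ matrix in which $G_{ii'}$ is the proportion of these trees where $i$ and $i'$ share a leaf. We set

$$\kappa(k,m)=2^k\binom{\lfloor\log_2m\rfloor+k}{k}^2 .$$

This factor is at most $(C\log m)^{2k}$ for $m\ge2$, and it is $m^{o(1)}$ when $k=o(\log m)$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.2. The context

Let $(X_i,Y_i)_{i\le N}$ be independent copies of $(X,Y)\in\mathbb R^p\times[-1,1]$. We observe all the $X_i$ and the responses $Y_1,\dots,Y_n$, where $2\le n\le N$. Let $\mu$ be the law of $X$, let $\|\cdot\|$ be the norm of $L^2(\mu)$, and let $X^M=(X^j)_{j\in M}$. Put

$$s=\mathbb E[Y\mid X],\qquad s_M=\mathbb E[Y\mid X^M].$$

A *selector* is a possibly randomized function $\hat M$ of the data with $|\hat M|\le k$.

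In regression, the loss of a set is

$$r(M)=\|s-s_M\|^2=\|s\|^2-\|s_M\|^2\in[0,1].$$

Let $\mathcal P(L,k)$ be the class of laws for which $s\in S_{M,T}$ for some $M$ and $T$ with $|M|\le k$ and $|T|\le L$. The minimax selection loss is

$$\mathcal R=\inf_{\hat M}\ \sup_{\mathcal P(L,k)}\mathbb E\,r(\hat M).$$

In classification, $Y\in\{-1,1\}$ and the loss is

$$l(M)=\inf_u\mathbb P\big(Y\ne u(X^M)\big)-\mathbb P\big(Y\ne\operatorname{sign}s(X)\big).$$

Let $\mathcal C(L,k,h)$ be the class of laws that satisfy the margin condition $|s|\ge h$ and whose Bayes classifier $\operatorname{sign}s$ is a tree with at most $L$ leaves on at most $k$ variables.

A predictor that uses only $X^M$ has excess risk at least $r(M)$ in regression and $l(M)$ in classification. Every prediction bound is thus a selection bound.

The lower bounds need room for both wrong variables and leaves. For a large absolute constant $C_0$, we assume where indicated that

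$$p\ge3k,\qquad L\ge3,\qquad L\ge C_0\,k\log^2L.\tag{H}$$

We write $\lambda=\log(p/k)$, and $|v|$ for the Euclidean norm of a vector $v$.

## 3. Classification

### 3.1. Noiseless responses

The first result shows that an unknown design is enough to make selection almost as hard as learning the tree.

**Proposition 1.** *Assume (H). For every selector, even one that sees all $N$ responses, there is a law in $\mathcal C(L,k,1)$ such that*

$$\mathbb E\,l(\hat M)\ge c\min\Big\{1,\frac{L}{N\log L}\Big\}.$$

*This law belongs to $\mathcal P(L,k)$, and the same bound holds for $\mathbb E\,r(\hat M)$.*

### 3.2. Small margins

When the margin is small, knowing the design does not help.

**Proposition 2.** *Assume (H) and $0<h\le c/\log^2L$. There is a design $\mu$ with the following property. For every $N$ and every selector, which may depend on $\mu$, some law in $\mathcal C(L,k,h)$ with design $\mu$ satisfies*

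$$\mathbb E\,l(\hat M)\ge c\min\Big\{h,\frac{L}{nh\log^3L}\Big\}.\tag{3.1}$$

**Remark 1.** Suppose that $N=n$ and the design is unknown. For $h>c/\log^2L$, Proposition 1 implies (3.1), which therefore holds for all $h\in(0,1]$. Thus the term $|T|/(nh)$ in the penalty of Sauvé and Tuleau-Malot is unavoidable up to logarithmic factors, including its dependence on $h$. This is so even for a procedure that returns only a set of variables.

## 4. Regression

### 4.1. Variable selection by a penalized quadratic criterion

Fix $\delta\in(0,1/2]$, $\alpha>0$ and a family $\mathcal P^*$ of nonempty sets of variables. Let $m$ range over the powers of two with $n/2<m\le N$. The procedure has three steps.

**Step 1.** For each $m$, put $q=n/(2m)$ and draw independent Bernoulli$(q)$ variables $\xi_1,\dots,\xi_m$. Reorder the first $m$ observations so that the positions with $\xi_i=1$ receive the first $\sum_i\xi_i$ observations. Discard $m$ if $\sum_i\xi_i>n$. Otherwise, $Y_i$ is known whenever $\xi_i=1$.

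**Step 2.** For $M\in\mathcal P^*$, let $G$ be the proximity matrix of the median trees built on $X_1^M,\dots,X_m^M$. Solve the convex program

$$H=\operatorname{argmax}\big\{\log\det H-\delta\operatorname{tr}(GH):\ H\succ0,\ H_{ii}=1\text{ for all }i\big\},\tag{4.1}$$

and compute

$$Q_{M,m}=\frac1{q^2m}\sum_{i\ne i'}\xi_i\xi_{i'}H_{ii'}Y_iY_{i'}.$$

**Step 3.** Put

$$x_M=2|M|\Big(1+\log\frac p{|M|}\Big)+2\log N,\qquad \operatorname{pen}(M,m)=\alpha\frac{\sqrt{m\,x_M}}{n}.$$

Call $(M,m)$ *admissible* if $m\,x_M\le n^2/12$. Choose $(\hat M,\hat m)$ to minimize $Q_{M,m}+\operatorname{pen}(M,m)$ over the admissible pairs that were not discarded. If there is none, return $\hat M=\emptyset$.

**Proposition 3.** *There is an absolute constant $\alpha_0$ such that the following holds for $\alpha\ge\alpha_0$ and every law with $|Y|\le1$. With probability at least $1-C/N$,*

$$r(\hat M)\le\inf_{M,T,m}\Big\{\frac1{1-\delta}\inf_{u\in S_{M,T}}\|s-u\|^2+\frac{\kappa(|M|,m)}{\delta}\,\frac{|T|}{m}+2\operatorname{pen}(M,m)\Big\}.$$

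*The infimum is over all $M\in\mathcal P^*$, all trees $T$ on $M$, and all powers of two $m\in(n/2,N]$.*

The number of leaves is now divided by $m$, which counts unlabeled observations. The responses pay only for $\sqrt m$. The comparison is with all trees, including those that greedy growing would miss, and the procedure does not need to know their size.

The matrix $H$ plays the role of the successive differences in the variance estimator of Rice (1984). It has unit diagonal, and its quadratic form is small on every small tree. Such a matrix exists for any configuration of points for a reason that comes from discrepancy theory (Lemma 4).

### 4.2. Lower bounds for a known design

**Proposition 4.** *Let $p\ge3k$. Let $b\in\{0,\dots,k-1\}$ be such that $S=\lfloor L/2^{b+2}\rfloor\ge1$, and put $\omega=\binom{k-1}{b}$. For every $N$ and every selector, there is a law in $\mathcal P(L,k)$, with $\mu$ uniform on $[0,1]^p$, such that*

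$$\mathbb E\,r(\hat M)\ge c\min\Big\{1,\ \frac\lambda n+\min\Big(\frac Sn,\Big(\frac{S\omega\lambda}{n^2}\Big)^{1/3}\Big)\Big\}.$$

### 4.3. The minimax rate

**Theorem 1.** *Assume (H), and put*

$$\psi=\min\Big\{1,\ \frac\lambda n+\frac LN+\min\Big(\frac Ln,\Big(\frac{L\lambda}{n^2}\Big)^{1/3}\Big)\Big\}.$$

*Then*

$$\frac{c}{\log L}\,\psi\le\mathcal R\le C\,\kappa(k,N)\,\psi .$$

Neither factor in front of $\psi$ depends on $p$, so the theorem covers exponentially many variables.

**Remark 2.** Let $L\to\infty$ with $k=o(\log L)$, $p\ge3k$ and $\log p=L^{o(1)}$. Take $n=\lceil L^a\rceil$ and $N=\lceil L^{a'}\rceil$ with $0<a\le a'$. Then $\mathcal R=L^{-\gamma+o(1)}$, where

$$\gamma=\Big[\min\Big\{a'-1,\ \max\Big(a-1,\frac{2a-1}3\Big)\Big\}\Big]_+ .$$

In particular, $\mathcal R\to0$ if $a'>1$ and $a>1/2$. By Propositions 1 and 4, $\mathcal R$ stays above a positive constant if $a'<1$ or $a<1/2$. Consistent prediction is impossible for every $a<1$, whatever $N$, since most leaves may contain no response.

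**Remark 3.** The restriction on $k$ has the right order. Suppose that $L\to\infty$ and $k/\log L\to\infty$. In Proposition 4, take

$$b=\Big\lceil\frac{\log L}{\log((k-1)/\log L)}\Big\rceil=o(\log L).$$

For large $L$ we have $\omega\ge((k-1)/b)^b\ge L$ and $S=L^{1-o(1)}$. Hence $\mathcal R\ge c\min\{1,L^{1-o(1)}/n\}$, even when the design is known to be uniform.

The last result shows that the logarithm in Proposition 1 cannot be removed in general.

**Proposition 5.** *If $k=1$, $p\ge2$ and $N=n$, then*

$$\mathcal R\le C\frac{L}{n\log n}+C\frac{\sqrt{\log p}}{n^{2/5}}.$$

*If moreover (H) holds, $\log p\le L^{1/10}$ and $L/\log L\le n\le L^{3/2}$, then $\mathcal R$ is of exact order $L/(n\log L)$.*

## 5. Appendix

Lemma 1 recalls two known results. Lemmas 2 and 3 serve for the lower bounds, and Lemmas 4 to 6 for the upper bounds.

**Lemma 1.**

(i) *Let $e_1,\dots,e_m$ be independent, centered and bounded by $2$. Let $A$ have zero diagonal and operator norm at most $1$. For every $x>0$, $|e^\top Ae|\le C(\sqrt{mx}+x)$ with probability at least $1-2e^{-x}$.*

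(ii) *Let $\mathcal F$ be a class of $[-1,1]$-valued functions containing $s$. Suppose that on any $n$ points it has an empirical $L^1$ cover of radius $1/(40n)$ and size at most $\mathcal N$. Then the least squares estimator on $\mathcal F$ satisfies $\mathbb E\|\hat s-s\|^2\le C(1+\log\mathcal N)/n$.*

**Proof.** Part (i) is the Hanson–Wright inequality (Rudelson and Vershynin, 2013), since $\|A\|_F^2\le m$. Part (ii) follows by integrating the tail bound in Theorem 11.4 of Györfi et al. (2002). ∎

The next lemma is the classical duality between polynomial approximation and matching moments (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2019).

**Lemma 2.** *For each integer $d\ge1$, there are probability measures $\nu_0$ on $[1/(4d^2),1]$ and $\nu_1$ on $\{0\}\cup[1/(4d^2),1]$ with the same moments up to order $d$ and with $\nu_1(\{0\})\ge2/3$.*

**Proof.** For a polynomial $P$ of degree at most $d$, Markov's inequality gives $\max_{[0,1]}|P'|\le2d^2\max_{[0,1]}|P|$. Hence

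$$|P(0)|\le\max_{[0,1]}|P|\le2\max_{[1/(4d^2),1]}|P|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[1/(4d^2),1]$, of total variation at most $2$, with $P(0)=\int P\,d\sigma$ for all such $P$. Its total mass is $1$, so the mass $z$ of $\sigma^+$ is at most $3/2$. Take $\nu_0=\sigma^+/z$ and $\nu_1=(\delta_0+\sigma^-)/z$. ∎

From now on, $d=\lceil\log(100L)\rceil$ and $I_i=((i-1)/k,i/k]$. The following construction adapts the lower bounds for support size estimation of Valiant and Valiant (2011) and Wu and Yang (2019).

**Lemma 3.** *Assume (H), and put $N_0=\lfloor L/(80e^2d)\rfloor$. There are random probability measures $\rho$ and $\rho'$ on $(0,1]$ with the following properties.*

(i) *The measure $\rho$ is supported on at most $2L/5$ points, and two independent copies have almost surely disjoint supports. For every union $E$ of intervals $I_i$, $\rho(E)\ge\frac{20}{21}\big(\mathrm{Leb}(E)-\frac1{20}\big)$.*

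(ii) *The measure $\rho'$ satisfies $\rho'\ge\frac{40}{63}\mathrm{Leb}$.*

(iii) *The law of $N_0$ conditionally independent draws from $\rho$ is within $3/100$, in total variation, of the corresponding law for $\rho'$.*

**Proof.** Put $B=L/(20d^2)$ and $a=d/(2e^2)$, so that $N_0=\lfloor aB/2\rfloor$. For $\nu\in\{\nu_0,\nu_1\}$, take a Poisson process of pairs $(t,u)\in(0,1]^2$ with intensity $Bt^{-1}\nu(dt)\,du$. Define

$$\Gamma=\sum_{(t,u)}t\,\delta_u+B\nu(\{0\})\,\mathrm{Leb}.$$

Each $\Gamma(I_i)$ has mean $B/k$ and variance at most $B/k$. The number of atoms is Poisson with mean at most $4d^2B$.

Call $\Gamma$ *good* if it has at most $8d^2B$ atoms and $\sum_i|\Gamma(I_i)-B/k|\le B/20$. This fails with probability at most $1/(4d^2B)+20\sqrt{k/B}$, which is below $1/200$ when $C_0$ is large. Condition $\Gamma$ on being good and normalize it. This defines $\rho$ for $\nu_0$ and $\rho'$ for $\nu_1$. Since the total mass of a good $\Gamma$ is at most $21B/20$, properties (i) and (ii) follow.

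For (iii), first leave $\Gamma$ unconditioned, and draw a Poisson sample with intensity $a\Gamma$. By the marking theorem, the locations drawn exactly $i$ times, for $i\ge1$, form independent homogeneous Poisson processes. Their intensities are

$$\phi_i(\nu)=aB\int e^{-at}\frac{(at)^{i-1}}{i!}\,\nu(dt),$$

where $t=0$ accounts for the diffuse part of $\Gamma$.

Expand the integrands in powers of $t$. The absolute values of the coefficients of $t^j$, summed over $i$, are at most $(2a)^j/j!$. This is at most $e^{-j}$ for $j>d$. Since the moments agree up to order $d$,

$$\sum_i|\phi_i(\nu_0)-\phi_i(\nu_1)|\le aB\sum_{j>d}e^{-j}\le Le^{-d}\le\frac1{100}.$$

The two Poisson samples can therefore be coupled to agree with probability at least $99/100$.

Given $\Gamma$ and its own size, a Poisson sample listed in random order consists of independent draws from the normalized $\Gamma$. If $\Gamma$ is good, the size has mean at least $19aB/20$. By Chebyshev's inequality, it is then below $N_0$ with probability at most $1/200$ when $C_0$ is large. So each law in (iii) is within $1/200+1/200$ of the law of the first $N_0$ points of the corresponding Poisson sample. This proves (iii). ∎

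The existence of a matrix with the properties in the next lemma can also be derived from the vector Komlós theorem of Nikolov (2013). We give a direct proof for the matrix (4.1). Covering boxes by a few oblivious partitions is standard, and was used for testing by Diakonikolas, Kane and Peebles (2019).

**Lemma 4.** *The matrix $H$ in (4.1) exists, is unique and satisfies $0\preceq H\preceq2I$. Let $T$ be a tree on $M$, and let $u\in\mathbb R^m$ be the vector of values of a function in $S_{M,T}$ bounded by $1$. Then, for all $v\in\mathbb R^m$,*

$$v^\top Hv\le\frac{|v-u|^2}{1-\delta}+\frac{\kappa(|M|,m)\,|T|}{\delta}.$$

**Proof.** The positive semidefinite matrices with unit diagonal form a compact convex set. On it, the objective is upper semicontinuous, equal to $-\infty$ at singular matrices, and strictly concave elsewhere. This gives existence and uniqueness.

Differentiating in the off-diagonal entries shows that $H^{-1}-\delta G$ is diagonal. The Cauchy–Schwarz inequality gives $(H^{-1})_{ii}\ge1/H_{ii}=1$, and $G_{ii}=1$. Hence

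$$H^{-1}\succeq\delta G+(1-\delta)I,\tag{5.1}$$

and in particular $H\preceq2I$.

Let $\Phi$ have one column for each leaf of each median tree, equal to the indicator of that leaf. Then $G=\Phi\Phi^\top/D$.

An interval of $\{1,\dots,2^J\}$ is a disjoint union of dyadic intervals, with at most two of each length. Given a box, apply this fact to its constraint on the first variable of $M$. Inside each cell so obtained, apply it to the second variable, and continue. The points of the box are thus partitioned into leaves of median trees, with at most $2^{|M|}$ leaves from each tree.

The leaves of $T$ are disjoint boxes. Therefore $u=\Phi\beta$ for some $\beta$ with $|\beta|^2\le2^{|M|}D|T|$. By (5.1),

$$
\begin{aligned}
v^\top Hv&=\sup_w\big\{2\langle v,w\rangle-w^\top H^{-1}w\big\}\\
&\le\sup_w\big\{2\langle v-u,w\rangle-(1-\delta)|w|^2\big\}+\sup_w\Big\{2\langle\beta,\Phi^\top w\rangle-\frac\delta D|\Phi^\top w|^2\Big\}\\
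&\le\frac{|v-u|^2}{1-\delta}+\frac D\delta|\beta|^2 .\qquad∎
\end{aligned}
$$

The next lemma is a variant of the sparse Hanson–Wright inequality of Zhou (2019).

**Lemma 5.** *Let $A$ be a symmetric $m\times m$ matrix with zero diagonal and operator norm at most $1$. Let the $\xi_i$ be independent Bernoulli$(q)$ variables. For every $x>0$, with probability at least $1-4e^{-x}$,*

$$\Big|\sum_{i,j}A_{ij}(\xi_i\xi_j-q^2)\Big|\le C\big(q\sqrt{mx}+x\big).$$

**Proof.** With $\zeta_i=\xi_i-q$, the sum equals $\zeta^\top A\zeta+2q\langle A\mathbf 1,\zeta\rangle$. Hoeffding's inequality handles the linear term, because $|A\mathbf 1|^2\le m$.

For the quadratic term, let $|t|\le1/2$. Decoupling (Vershynin, 2018, Theorem 6.1.1) gives

$$\mathbb E\,e^{t\zeta^\top A\zeta/4}\le\mathbb E\,e^{t\zeta^\top A\zeta'},$$

where $\zeta'$ is an independent copy of $\zeta$. By Jensen's inequality, the right side does not decrease when $\zeta$ and $\zeta'$ are each replaced by a difference of two independent copies. These differences have the laws of $(\varepsilon_ib_i)_i$ and $(\varepsilon'_ib'_i)_i$, with independent uniform signs $\varepsilon_i,\varepsilon_i'$ and Bernoulli variables $b_i,b_i'$ of mean at most $2q$.

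Condition on $b$ and $b'$. The singular values $\sigma_j$ of the matrix $(b_iA_{ij}b'_j)$ are at most $1$. Since $\cosh y\le e^{y^2/2}$, we may replace the signs by standard Gaussian variables. The conditional expectation is then at most

$$\prod_j(1-t^2\sigma_j^2)^{-1/2}\le\exp\Big(t^2\sum_{i,j}A_{ij}^2b_ib'_j\Big).$$

The rows and columns of $(A_{ij}^2)$ sum to at most $1$, and $\mathbb E\,e^{yb_i}\le e^{4qy}$ for $y\in[0,1]$. Integrating over $b$ and then over $b'$ gives the bound $\exp(16q^2t^2m)$. Chernoff's inequality completes the proof. ∎

The last lemma provides weights that look below the typical spacing of a sample. Similar polynomial weights are used to estimate and test support sizes (Wu and Yang, 2019; Ferreira Pinto and Harms, 2025).

**Lemma 6.** *For every integer $g\ge1$, there are numbers $w_0,\dots,w_{2g-2}$, bounded in absolute value by $16^g$, such that*

$$K(y)=e^{-y}\sum_iw_i\frac{y^i}{i!}$$

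*is a probability density on $[0,\infty)$ with mean $3/(2g+1)$.*

**Proof.** The Laguerre polynomials $\mathcal L_a(y)=\sum_b\binom ab(-y)^b/b!$ are orthonormal for the weight $e^{-y}$. They satisfy

$$y\mathcal L_a=-(a+1)\mathcal L_{a+1}+(2a+1)\mathcal L_a-a\mathcal L_{a-1}.$$

Put $c_a=(g-a)_+$ and $P=\sum_{a\ge0}c_a\mathcal L_a$. Then

$$Z:=\int P^2e^{-y}dy=\frac{g(g+1)(2g+1)}6,$$

$$\int yP^2e^{-y}dy=\sum_a(a+1)(c_a-c_{a+1})^2=\frac{g(g+1)}2 .$$

Take $K=e^{-y}P^2/Z$. In the basis $y^b/b!$, the coefficients of $P$ are bounded by $g2^g$. Those of $P^2$ are therefore bounded by $2^{2g}g^24^g$. It remains to note that $Z\ge g^2$. ∎

## 6. Proofs

### 6.1. Classification

Both proofs use two priors, I and II, which are exchanged by swapping the blocks of variables $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$. Let $\theta(M)$ and $\theta'(M)$ be the proportions of these blocks that belong to $M$. For a selector, $\theta(\hat M)+\theta'(\hat M)\le1$. So, if the two priors give laws of the data within total variation $\eta$,

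$$\mathbb E_{\rm I}[1-\theta(\hat M)]+\mathbb E_{\rm II}[1-\theta'(\hat M)]\ge1-\eta.\tag{6.1}$$

#### 6.1.1. Proof of Proposition 1

*The priors.* Put $w=\min\{1,N_0/(20N)\}$. Under prior I, draw copies $\rho_+,\rho_-$ of $\rho$ and copies $\rho'_+,\rho'_-$ of $\rho'$ from Lemma 3, all independent.

With probability $1-w$, an observation is $(X,Y)=(0,1)$. Otherwise it is *active*. In that case $Y$ is a uniform sign, and $U\sim\rho_Y$ and $U'\sim\rho'_Y$ are drawn independently given $Y$. We set

$$X^{\lceil kU\rceil}=U,\qquad X^{k+\lceil kU'\rceil}=U',$$

and all other coordinates equal zero.

The supports of $\rho_+$ and $\rho_-$ are disjoint, so the first block determines $Y$. A tree can test $X^1\le0,\dots,X^k\le0$ in turn, and then separate the possible values of the positive variable. It has at most $4L/5+k+1\le L$ leaves. The law therefore belongs to $\mathcal C(L,k,1)$.

*The loss.* Fix $M$, and let $E$ be the union of the $I_i$ with $i\le k$ and $i\notin M$. For an active observation with $U\in E$, the vector $X^M$ is a function of $U'$. By Lemma 3, for both $y=1$ and $y=-1$,

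$$
\begin{aligned}
\mathbb P(\text{active},\,Y=y,\,U\in E,\,U'\in du)&=\frac w2\rho_y(E)\rho'_y(du)\\
&\ge0.3\,w\Big(1-\theta(M)-\frac1{20}\Big)du .
\end{aligned}
$$

At each value of $U'$, a classifier is wrong for one of the two labels. Hence $l(M)\ge0.3\,w\,(1-\theta(M)-1/20)$.

*The distance.* The labels and the set of active observations have the same law under both priors. By Markov's inequality, at most $N_0$ observations are active with probability at least $19/20$. On this event, the data are a function of the labels, the active set and four independent samples of size $N_0$. Lemma 3(iii) gives $\eta\le1/20+4\cdot3/100=0.17$.

By (6.1), the two Bayes risks sum to at least $0.3\,w\,(1-0.17-0.1)\ge w/5$. Some law in the class therefore has $\mathbb E\,l(\hat M)\ge w/10$. This is the required bound, since $N_0\ge cL/\log L$.

Finally, $s(X)=Y$ for these laws. So they belong to $\mathcal P(L,k)$, and

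$$r(M)=1-\mathbb E\,s_M^2\ge1-\mathbb E|s_M|=2\,l(M).\qquad∎$$

#### 6.1.2. Proof of Proposition 2

*The priors.* We may assume that $a=8d^2h\le1/5$. Let $\pi_0$ and $\pi_1$ be the images of $\nu_0$ and $\nu_1$ under $t\mapsto h(8d^2t-1)$. They have the same moments up to order $d$. The measure $\pi_0$ is supported on $[h,a]$. The measure $\pi_1$ is supported on $\{-h\}\cup[h,a]$ and gives mass at least $2/3$ to $-h$. Put

$$B=k\Big\lfloor\frac{L-1}k\Big\rfloor,\qquad n_0=\Big\lfloor\frac{d}{e^3a^2}\Big\rfloor\ge d,\qquad w=\min\Big\{1,\frac{4Bn_0}{e^2n}\Big\}.$$

A *cell* is a point with exactly one nonzero coordinate, whose index is at most $2k$ and whose value lies in $\{1,\dots,B/k\}$. The design $\mu$ gives mass $w/(4B)$ to each of the $2B$ cells and mass $1-w/2$ to the origin. Set $s(0)=1$.

Under prior I, draw the values of $s$ independently, from $\pi_1$ on the cells of the first block and from $\pi_0$ on those of the second. The margin condition holds. The Bayes classifier is a tree on the first block with at most $B+1\le L$ leaves.

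*The loss.* The origin has mass at least $1/2$, so the best classifier based on $X^M$ predicts $1$ when $X^M=0$. It therefore misclassifies every negative cell whose variable is not in $M$. Let $F$ be the proportion of positive cells in the first block. Then $\mathbb EF\le1/3$, and

$$l(M)\ge\frac{hw}4\big(1-\theta(M)-F\big).$$

*The distance.* A given cell contains more than $n_0$ labeled observations with probability at most

$$\Big(\frac{enw}{4Bn_0}\Big)^{n_0}\le e^{-d}.$$

Suppose that it contains $j\le n_0$ of them. If its value is drawn from $\pi$, their labels have density $\int\prod_i(1+ty_i)\,\pi(dt)$ with respect to uniform signs. By orthogonality of the monomials in the $y_i$, the squared $L^2$ distance between the densities for $\pi_0$ and $\pi_1$ is at most

$$4\sum_{i>d}\binom ji a^{2i}\le4\sum_{i>d}\Big(\frac{eja^2}i\Big)^i\le4\sum_{i>d}e^{-2i}\le e^{-2d}.$$

The explanatory variables have the same law under both priors. Summing over the cells gives $\eta\le2B(e^{-d}+e^{-d}/2)\le3/100$.

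By (6.1), the two Bayes risks sum to at least $\frac{hw}4(1-\frac3{100}-\frac23)\ge chw$. Since $B\ge cL$ and $n_0\ge c/(h^2d^3)$, this proves (3.1). ∎

### 6.2. Regression

#### 6.2.1. Proof of Proposition 3

Fix an admissible pair $(M,m)$, and write $x=x_M$ and $\epsilon=\sqrt{mx}/n$. Admissibility and $m>n/2$ give

$$\epsilon\le1,\qquad x<n/6<m,\qquad\sqrt{x/m}\le2\epsilon .$$

Each estimate below fails with probability at most $Ce^{-x}$. This also covers the event that $m$ is discarded, whose probability is at most $e^{-n/6}$.

*The missing responses.* The reordered sample, including its unobserved responses, is i.i.d. and independent of $\xi$. Put

$$\mathbf Y=(Y_i)_{i\le m},\qquad W=\frac1m\mathbf Y^\top(H-I)\mathbf Y.$$

By Lemma 4, $H-I$ has zero diagonal and operator norm at most $1$. Condition on the sample, and apply Lemma 5 to $A_{ij}=Y_i(H-I)_{ij}Y_j$. This gives

$$|Q_{M,m}-W|\le C\,\frac{q\sqrt{mx}+x}{q^2m}=C(2\epsilon+4\epsilon^2)\le C\epsilon .$$

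*The full sample.* Let $v_i=s_M(X_i)$ and $e=\mathbf Y-v$. Given the $X_i^M$, the matrix $H$ and the vector $v$ are fixed, and the $e_i$ are independent, centered and bounded by $2$. We have

$$mW=v^\top Hv-|v|^2+2v^\top(H-I)e+e^\top(H-I)e .$$

By Hoeffding's inequality and Lemma 1(i), the last two terms are at most $C\sqrt{mx}$ in absolute value. Hoeffding's inequality also gives $\big||v|^2-m\|s_M\|^2\big|\le C\sqrt{mx}$. Therefore

$$\Big|Q_{M,m}+\|s\|^2-r(M)-\frac{v^\top Hv}m\Big|\le C\epsilon.\tag{6.2}$$

*The bias.* Put

$$\Delta(M,m)=\inf_T\Big\{\frac1{1-\delta}\inf_{u\in S_{M,T}}\|s-u\|^2+\frac{\kappa(|M|,m)|T|}{\delta m}\Big\}.$$

Choose a deterministic tree $T$ that attains this infimum within $\epsilon$. Let $u$ be the projection of $s$ on $S_{M,T}$, which we may take bounded by $1$. Hoeffding's inequality gives

$$\frac1m\sum_i\big(v_i-u(X_i)\big)^2\le\|s_M-u\|^2+C\epsilon.$$

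Moreover, $r(M)+\|s_M-u\|^2=\|s-u\|^2$. Combining these facts with (6.2), Lemma 4 and $H\succeq0$ yields

$$r(M)-C\epsilon\le Q_{M,m}+\|s\|^2\le\Delta(M,m)+C\epsilon.\tag{6.3}$$

*Conclusion.* Since $\binom pj\le(ep/j)^j$, we have $\sum_{M,m}e^{-x_M}\le1/N$. So, with probability at least $1-C/N$, no admissible pair is discarded and all of them satisfy (6.3).

Take $\alpha_0$ larger than $2$ and than the constant in (6.3). For every admissible $(M,m)$,

$$r(\hat M)\le\|s\|^2+Q_{\hat M,\hat m}+\operatorname{pen}(\hat M,\hat m)\le\Delta(M,m)+2\operatorname{pen}(M,m).$$

For a pair that is not admissible, $2\operatorname{pen}(M,m)\ge1\ge r(\hat M)$, so the same bound holds. ∎

#### 6.2.2. Proof of Proposition 4

We use the second moment method (Ingster and Suslina, 2003). All laws in this proof have uniform design and $Y\in\{-1,1\}$. Let $\mathbb P_0$ correspond to $s=0$. Since $|\hat M|\le k$ and $p\ge3k$, some $j\in\{k,\dots,p\}$ satisfies

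$$\mathbb P_0(j\in\hat M)\le\frac k{p-k+1}\le\frac{3k}{2p}\le e^{-\lambda/2}.$$

For a prior on $s$, the likelihood ratio of the mixture with respect to $\mathbb P_0$ has second moment

$$V=\mathbb E(1+\langle s,s'\rangle)^n\le\mathbb E\,e^{n\langle s,s'\rangle},$$

where $s$ and $s'$ are independent draws from the prior. Suppose that $V\le e^{\lambda/4}$. By the Cauchy–Schwarz inequality, the mixture then gives probability at most $e^{-\lambda/8}\le0.88$ to the event $j\in\hat M$.

For an interval $I$, let $\chi_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere.

*First bound.* Take $s=\chi_I(x^j)$ with $I=(0,w]$ and $w=\min\{1,\lambda/(4n)\}$. Then $V\le e^{\lambda/4}$, and $r(M)=w$ whenever $j\notin M$. This gives the bound $c\min\{1,\lambda/n\}$.

*Second bound.* Divide $(0,1]$ into $S$ groups of $g$ consecutive intervals of length $1/(Sg)$. In each group, independently and uniformly, choose an interval $I$, a sign $\varepsilon$ and a set $E\subset\{1,\dots,k-1\}$ of size $b$. Let $s$ be the sum over the groups of

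$$\varepsilon\,\chi_I(x^j)\prod_{i\in E}\chi_{(0,1]}(x^i).$$

This is a tree on $k$ variables with at most $S(2+2^{b+1})\le L$ leaves. If $j\notin M$, then $s_M=0$ and $r(M)=1/g$.

The inner product $\langle s,s'\rangle$ is a sum of $S$ independent symmetric terms. Each has absolute value $1/(Sg)$ with probability $1/(g\omega)$ and vanishes otherwise. For $g\ge n/S$,

$$V\le\Big(1+\frac{\cosh(n/(Sg))-1}{g\omega}\Big)^S\le\exp\Big(\frac{n^2}{Sg^3\omega}\Big).$$

Choose

$$g=\Big\lceil\max\Big\{\frac nS,\Big(\frac{4n^2}{S\omega\lambda}\Big)^{1/3}\Big\}\Big\rceil.$$

Then $V\le e^{\lambda/4}$, and the Bayes risk is at least $0.12/g$. Taking the larger of the two bounds proves the proposition. ∎

#### 6.2.3. Proof of Theorem 1

The lower bound follows from Proposition 1 and from Proposition 4 with $b=0$.

For the upper bound, recall that $\mathcal R\le1$, and note that $\kappa(k,N)\ge ck\log N$. Put $m^*=(Ln)^{2/3}\lambda^{-1/3}$, so that

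$$\frac L{m^*}=\frac{\sqrt{m^*\lambda}}n=\Big(\frac{L\lambda}{n^2}\Big)^{1/3}.$$

*Case $m^*\ge n$.* The cube root is then the smaller term of the inner minimum in $\psi$. Apply Proposition 3 with $\delta=1/2$, $\alpha=\alpha_0$ and all nonempty sets of size at most $k$.

Evaluate the bound at the true tree and at the largest power of two $m\le\min\{m^*,N\}$. This $m$ exceeds $n/2$. Since $x_M\le Ck\lambda\log N$,

$$
\begin{aligned}
\mathbb E\,r(\hat M)&\le C\kappa(k,N)\Big(\frac L{m^*}+\frac LN\Big)+C\frac{\sqrt{m^*k\lambda\log N}}n+\frac CN\\
&\le C\kappa(k,N)\Big(\frac LN+\Big(\frac{L\lambda}{n^2}\Big)^{1/3}\Big).
\end{aligned}
$$

*Case $m^*<n$.* The inner minimum is now $L/n$. Fit by least squares a $[-1,1]$-valued tree $\hat s$ with at most $L$ leaves on at most $k$ variables, and select its variables.

To cover this class on $n$ points, it suffices to consider $\binom pk$ sets of variables, $4^L$ shapes, $(k(n+1))^L$ choices of splits and $(Cn)^L$ choices of leaf values. Lemma 1(ii) gives

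$$\mathbb E\,r(\hat M)\le\mathbb E\|\hat s-s\|^2\le C\,\frac{k\lambda+L\log(kn)}n\le C\kappa(k,N)\frac{\lambda+L}n.\qquad∎$$

#### 6.2.4. Proof of Proposition 5

*The selector.* Take the weights of Lemma 6 with $g=\lceil(\log n)/40\rceil$, extended by zero. Put $\tau=3/(2g+1)$ and $t=n/2$. Draw $n'\sim\text{Poisson}(t)$ and use the first $n'$ observations. If $n'>n$, return any variable. This event has probability at most $e^{-n/6}$, so we may analyze the selector as if the sample were infinite.

For each $j$, sort these observations by $X^j$, breaking ties with independent uniform variables. Let $Y_{(1)},\dots,Y_{(n')}$ be the sorted responses. Select the index $\hat\jmath$ that minimizes

$$Z_j=\frac1{2t}\sum_{a<b}w_{b-a-1}\big(Y_{(a)}-Y_{(b)}\big)^2 .$$

*The expectation.* The order used above is that of the randomized probability integral transform $U$ of $X^j$. The variable $U$ is uniform on $[0,1]$, and $X^j$ is almost surely a nondecreasing function of it. Put

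$$f(u)=\mathbb E[Y\mid U=u],\qquad\sigma^2(u)=\operatorname{Var}(Y\mid U=u).$$

Then $\int\sigma^2=\sigma_0^2+r(\{j\})$, where $\sigma_0^2=\mathbb E\operatorname{Var}(Y\mid X)$ does not depend on $j$.

The number of points between $u$ and $u'$ is Poisson with mean $t(u'-u)$. Mecke's formula therefore gives

$$\mathbb EZ_j=\frac12\iint_{u<u'}tK\big(t(u'-u)\big)\Big[\sigma^2(u)+\sigma^2(u')+\big(f(u)-f(u')\big)^2\Big]du\,du'.$$

The kernel $K$ is a probability density with mean $\tau$, and $\sigma^2\le1$. So the two variance terms together contribute $\int\sigma^2$ minus a nonnegative boundary term, which is at most

$$\int_0^1\!\!\int_{tu}^\infty K(y)\,dy\,du\le\frac\tau t.$$

The last term in the brackets is nonnegative. For the true variable $j^*$, the function $f$ is piecewise constant with fewer than $L$ jumps. Each jump contributes at most $2\int_0^\infty y\,tK(ty)\,dy=2\tau/t$. Thus

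$$\mathbb EZ_j\ge\sigma_0^2+r(\{j\})-\frac\tau t\quad\text{for all }j,\qquad\mathbb EZ_{j^*}\le\sigma_0^2+\frac{2L\tau}t .$$

It follows that

$$r(\{\hat\jmath\})\le\frac{(2L+1)\tau}t+2\max_j|Z_j-\mathbb EZ_j|.$$

*The fluctuations.* Adding or removing one observation affects at most $Cg^2$ terms of $Z_j$. It therefore changes $Z_j$ by at most

$$\Delta=Cg^216^g/t\le Cn^{-9/10}.$$

Given $n'$, McDiarmid's inequality bounds the expectation of $\max_j|Z_j-\mathbb E[Z_j\mid n']|$ by $C\Delta\sqrt{n'\log p}$. Each $\mathbb E[Z_j\mid n']$ is also $\Delta$-Lipschitz in $n'$, and $n'$ has variance $t$. Hence

$$\mathbb E\max_j|Z_j-\mathbb EZ_j|\le C\Delta\sqrt{n\log p}\le Cn^{-2/5}\sqrt{\log p}.$$

Since $\tau\le C/\log n$, this proves the upper bound.

In the stated range, $\log n$ is of order $\log L$, and $n^{3/5}\sqrt{\log p}\le L^{19/20}\le CL/\log L$. The upper bound is then $CL/(n\log L)$, which matches Proposition 1. ∎
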